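# How Much Extrapolation Does Exploration Buy? Universal Limits for Policy Gradient in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller trained by policy gradient on a few initial states may also handle initial states it has never seen. Razin et al. (2024) traced this *extrapolation* to *exploration*. They exhibited a linear system on which one initial state and a tuned learning rate give perfect extrapolation as the horizon grows, and they hypothesized that an informed choice of initial states could bring large gains. We bound what exploration can deliver in their linear quadratic setting when the learning rate is small and the horizon is long. For every stable system and every choice of $k$ initial states, the squared norm of the learned controller is at most $k$ times a subpolynomial function of the energy of the explored trajectories, up to the scale of the system. In dimension $D$, polynomial exploration therefore cannot bring the number of initial states needed for extrapolation below $D^{1-o(1)}$. For non-expansive systems and orthonormal initial states, the bound is a universal constant times $k$, however much the system explores. Conversely, exponential exploration can give nearly perfect extrapolation from one initial state.

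## 1 Introduction

When many models fit the training data, the training algorithm decides how the learned model behaves elsewhere. In optimal control, this *implicit bias* decides whether a controller trained on some initial states will work from others. The matter is of practical concern, since training can rarely cover the states from which a controller will be deployed.

Razin et al. (2024) initiated its theoretical study for policy gradient in the Linear Quadratic Regulator (LQR) problem. They identified a mechanism with no counterpart in linear regression. The system carries the training states into new directions, and the gradient corrects the controller in those directions too. They proved that this exploration is necessary for extrapolation. They also proved that it suffices on a cyclic shift system with a specific learning rate, where the learned controller is far from having minimal norm. On this basis they suggested longer horizons and informed selection of initial states as ways to improve extrapolation.

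These findings leave the strength of the mechanism undetermined, so we ask the following.

> ***How much extrapolation can exploration buy, over all systems and all choices of initial states?***

We address this question for policy gradient with a small learning rate, run to convergence, at long horizons. Let $k$ be the dimension spanned by the training states, and let $\chi$ be the normalized energy of their uncontrolled trajectories. Our results are as follows.

1. For **every stable system** of bounded spectral norm, the learned controller satisfies $\|K_{\rm pg}\|^2\lesssim k\exp(C\log^{1/3}(2+\chi))$ (Theorem 1). Substantial extrapolation in a non-degenerate system requires $\|K_{\rm pg}\|^2\gtrsim D$. With polynomial exploration, no selection of $D^{1-\epsilon}$ initial states achieves it.
2. For **every non-expansive system** and orthonormal training states, $\|K_{\rm pg}\|^2\le Ck$ with $C$ universal (Theorem 2). On orthogonal systems, including the cyclic shift, policy gradient thus minimizes the Euclidean norm up to a universal factor.
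3. On **amplifying systems**, $\|K_{\rm pg}\|^2$ can be of order $k\log\chi$, and a single initial state can give nearly perfect extrapolation (Proposition 2). For orthonormal training states, this order is the largest possible whenever the closed-loop spectral norm stays bounded during training.

Two parts of the proof may be useful elsewhere. One bounds the policy gradient from below through the Hankel singular values of the closed loop, with no dependence on how well the state space is covered. The other is a potential function that limits how fast training can concentrate gain in a few directions.

**Paper organization.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results, with proof sketches and limitations. Section 5 concludes, and Appendix A contains the full proofs.

## 2 Related Work

The closest work is Razin et al. (2024), whose setting and extrapolation measure we adopt. Their results cover systems with no exploration, the cyclic shift with a tuned learning rate, and the first iteration on Gaussian systems. We know of no earlier quantitative limit on extrapolation at convergence for general systems that do explore.

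The convergence theory of policy gradient for LQR, starting with Fazel et al. (2018), typically assumes a positive definite initial-state covariance, and its constants degenerate with the smallest eigenvalue. Our covariance is singular. Liu (2026) shows that in the singular case the continuous-time, infinite-horizon flow can reach the stability boundary in finite time. Accordingly, we do not assume that the closed loop stays stable during training.

Bounding the length of a gradient trajectory through a lower bound on the gradient is a classical idea of Łojasiewicz. Oymak and Soltanolkotabi (2019) and Gupta et al. (2021) give such bounds in terms of Polyak–Łojasiewicz and smoothness constants. These constants are not uniformly controlled over the systems and horizons considered here.

Hankel singular values are standard in model reduction (Moore, 1981; Glover, 1984). Our potential estimate is modeled on the commutator estimates of Rochberg and Weiss (1983) and Kalton (1989). Its triangular cutoffs are in the spirit of Pisier (1992). From this literature we use only Macaev's theorem, stated in Appendix A.4.

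## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\|\cdot\|_{\rm op}$ for the spectral norm, $\|\cdot\|_p$ for the Schatten $p$-norm, and $\sigma_i(\cdot)$ for singular values in decreasing order. We set $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. A matrix is *stable* if its spectral radius is below one, and *non-expansive* if its spectral norm is at most one. The letter $C$ denotes universal constants.

### 3.1 Policy Gradient in Underdetermined Linear Quadratic Control

The state evolves as $x_{h+1}=Ax_h+Bu_h$ in $\mathbb R^D$, with $B$ orthogonal and $u_h=Kx_h$. A finite set $\mathcal S$ of training states spans a subspace of dimension $k$, where $1\le k<D$. For a horizon $H$, the training cost is
$$
\frac1{|\mathcal S|}\sum_{x_0\in\mathcal S}\sum_{h=0}^H\|(A+BK)^hx_0\|^2 .
$$
It is minimized exactly when $A+BK$ vanishes on $\mathcal S$. Policy gradient is gradient descent on this cost from $K=0$ with learning rate $\eta$. We analyze the corresponding gradient flow $K(\tau)$.

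**Lemma 1.** *For all $A$, $\mathcal S$ and $H$, the flow converges to a minimizer $K_{\rm pg}$ of the training cost. Policy gradient converges for all sufficiently small $\eta$, and its limit tends to $K_{\rm pg}$ as $\eta\to0$.*

The proof is in Appendix A.1.

### 3.2 Quantifying Extrapolation and Exploration

Let $P_\perp$ be the orthogonal projection onto $\mathcal S^\perp$. The *optimality measure* of Razin et al. (2024) is $\mathcal E_{\rm opt}(K)=\|(A+BK)P_\perp\|^2/(D-k)$. Their baseline $K_{\text{no-ext}}$ is the cost minimizer that vanishes on $\mathcal S^\perp$. It is also the minimizer of least norm. When $AP_\perp\ne0$, set
$$
\mathcal R=\mathcal E_{\rm opt}(K_{\rm pg})/\mathcal E_{\rm opt}(K_{\text{no-ext}}).
$$
Then $\mathcal R=1$ means no extrapolation and $\mathcal R=0$ means perfect extrapolation. By the triangle inequality,
$$
\big|\sqrt{\mathcal R}-1\big|\le\|K_{\rm pg}\|/\|AP_\perp\|.\tag{1}
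$$

Write $\sum_{x_0\in\mathcal S}x_0x_0^\top=\lambda X_0X_0^\top$, where $X_0\in\mathbb R^{D\times k}$ and $\lambda$ is the smallest nonzero eigenvalue of the left side. For orthonormal $\mathcal S$, we may take its elements as the columns of $X_0$.

**Definition 1.** The *exploration energy* is $\chi=\frac1k\sum_{h\ge1}\|A^hX_0\|^2$.

This is a generous measure. It grows with both the duration and the amplitude of the uncontrolled trajectories.

## 4 Analysis of Implicit Bias

### 4.1 Intuition: Training Extinguishes Its Own Exploration

Suppose that a trajectory passes through many orthogonal directions without losing norm. Damping each of the first $n$ steps by about $1/n$ already attenuates everything that follows by a constant factor. Later directions then stop being visited and stop being learned. One expects the direction reached at step $n$ to receive a total correction of order $1/n$, and these corrections are square summable.

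Two obstacles arise for general systems. Trajectories overlap, so contributions to the gradient may cancel. Also, training might build a few directions of very large gain, along which the cost falls slowly and the controller travels far. Our proofs control both effects.

### 4.2 Extrapolation Is Subpolynomial in Exploration

**Theorem 1.** *Let $A$ be stable, let $\mathcal S$ be arbitrary, and let $a\ge\max(1,\|A\|_{\rm op})$. Then*
$$
\limsup_{H\to\infty}\|K_{\rm pg}\|^2\le Ca^2k\exp\!\big(C\log^{1/3}(2+\chi)\big).
$$
*Suppose in addition that $\mathcal S$ is orthonormal and that, for all large $H$, $\|A+BK(\tau)\|_{\rm op}\le a$ throughout training. Then*
$$
\limsup_{H\to\infty}\|K_{\rm pg}\|^2\le Ca^2\log(2a)\,k\log(2+\chi).
$$

*Proof sketch (proof in Appendix A.6).* We bound the length of the whole training path. At long horizons, the product of the transposed gradient with the closed-loop matrix has the squared Hankel singular values among its eigenvalues, up to scale. These dominate the cost. So either the gradient is large, and the cost falls over a short distance, or the cost passes through directions of high gain. The second case drains a potential whose total supply is at most a constant times the squared path length. Balancing the two cases gives the exponent $1/3$. ∎

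**Corollary 1.** *Consider stable systems with $D\to\infty$, $\|A\|_{\rm op}=O(1)$ and $\|A\|^2=\Omega(D)$. Let $\mathcal S$ depend on the system in any way. If $k\le D^{1-\epsilon}$ for a fixed $\epsilon>0$ and $\log(2+\chi)=o(\log^3D)$, then $\limsup_{H\to\infty}|\mathcal R-1|\to0$.*

*Proof.* Combine Theorem 1 with (1) and $\|AP_\perp\|^2\ge\|A\|^2-k\|A\|_{\rm op}^2$. ∎

For orthonormal $\mathcal S$ we have $\chi\le\sum_{h\ge1}\|A^h\|_{\rm op}^2$, which does not depend on $\mathcal S$. If this sum is polynomial in $D$, informed selection saves at most a factor $D^{o(1)}$ over training on a full basis.

### 4.3 Non-Expansive Systems: Approximate Norm Minimization

A system that conserves energy can explore every direction forever, and then $\chi=\infty$. Even so, the controller hardly moves.

**Theorem 2.** *If $A$ is non-expansive and $\mathcal S$ is orthonormal, then*
$$
\limsup_{H\to\infty}\|K_{\rm pg}\|^2\le Ck .
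$$
*In particular, if $A$ is orthogonal, then for all sufficiently large $H$,*
$$
\|K_{\text{no-ext}}\|\le\|K_{\rm pg}\|\le C\|K_{\text{no-ext}}\|,\qquad \big|\sqrt{\mathcal R}-1\big|\le C\sqrt{k/(D-k)} .
$$

*Proof sketch (proof in Appendix A.6).* Near a non-expansive matrix, a large cost must accumulate over many time steps, which makes the Hankel singular values large. A matrix entropy inequality quantifies this. The distances traveled at successive scales of the cost then form a geometric series. ∎

The cyclic shift $A_{\rm shift}$, which sends each standard basis vector to the next, also admits a direct bound at every horizon.

**Proposition 1.** *If $A=A_{\rm shift}$ and $\mathcal S=\{e_1\}$, then $\mathcal R\ge1-2\log(1+H^2)/(D-1)$ for all $H$.*

The proof is in Appendix A.7. On this same problem, with $H$ divisible by $D$ and $\eta=(H^2/D+H)^{-1}$, Razin et al. (2024) obtain $\|K\|^2=\Omega(D)$, and perfect extrapolation as $H\to\infty$. By Theorem 2, both conclusions depend on the learning rate. In high dimension, neither holds for the flow from one initial state on any orthogonal system.

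### 4.4 Exponential Exploration Can Suffice

**Proposition 2.** *Let $\alpha>1$ and $2\le n\le H$. Let $A$ be the direct sum of $k$ copies of the nilpotent map on $\mathbb R^{n+1}$ given by $e_i\mapsto\alpha e_{i+1}$ for $i\le n$ and $e_{n+1}\mapsto0$. Let $\mathcal S$ consist of the vector $e_1$ of each copy. Then the closed-loop spectral norm never exceeds $\alpha$, and*
$$
\mathcal R\le(1+2\log\alpha)/\alpha^2 .
$$
*For $\alpha=2$ we also have $\|K_{\rm pg}\|^2\ge\frac19k\log(2+\chi)$.*

*Proof sketch (proof in Appendix A.7).* Most of the cost is incurred at the end of each chain, so all of its weights shrink at nearly the same rate. ∎

The second bound of Theorem 1 is therefore sharp in $k$ and $\chi$. Taking $k=1$ and $\alpha$ large gives nearly perfect extrapolation from one initial state in any dimension.

**Limitations.** *(i)* Theorems 1 and 2 take $\eta\to0$ and then $H\to\infty$. The required horizon depends on the problem, and we do not bound it. Remark 1 in Appendix A.6 gives a non-asymptotic version for discounted costs. *(ii)* Without the bound on the closed-loop norm, a gap remains between $\log\chi$ and $\exp(C\log^{1/3}\chi)$. *(iii)* We treat the optimality measure, and make no claim about the normalized cost measure of Razin et al. (2024). *(iv)* The universal constants are large, and we have not optimized them.

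## 5 Conclusion

Exploration is necessary for extrapolation, but policy gradient with a small learning rate makes little use of it. At long horizons, exploration without amplification multiplies the effect of each training state by at most a constant. In general the multiplier is subpolynomial in the exploration energy. In high-dimensional linear systems with polynomial exploration, large improvements will therefore require a change to the optimization method, beyond longer horizons or better initial states. It remains open whether the same bounds hold at every horizon, and whether they have analogues for non-linear systems.

## A Deferred Proofs

**Additional notation.** Put $M=A+BK$ and $X_h=M^hX_0$. The pseudoinverse $X_0^+$ has spectral norm one. Define
$$
T_n=\sum_{h=n}^H\|X_h\|^2,\qquad J=T_1,\qquad W=\sum_{n=1}^HT_n=\sum_{h=1}^Hh\|X_h\|^2,
$$
$$
\Lambda_l=\sum_{i=0}^{H-l}(M^\top)^iX_{l+i},\qquad Z=\tfrac12\nabla_MJ=\sum_{l=1}^H\Lambda_lX_{l-1}^\top,\qquad g=\|Z\|.
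$$
Since $B$ is orthogonal, $\|K\|=\|M-A\|$. After rescaling time, the flow is $\dot M=-Z$ with $M(0)=A$, and $\dot J=-2g^2$. We assume $J>0$ initially, since otherwise $K_{\rm pg}=0$. Then $J>0$ at all times.

Let $\ell=\int_0^\tau g$ be the length traveled, and call $s=\log(J/k)$ the *level*. Along the flow,
$$
d\ell=\frac{|dJ|}{2g}=\frac{J}{2g}\,|ds|.\tag{2}
$$
Let $\ell_H(s)$ be the length traveled until the level is first at most $s$. Let $\ell_H(-\infty)$ be the total length, which bounds $\|K_{\rm pg}\|$.

### A.1 Proof of Lemma 1 and Preliminary Bounds

Homogeneity of each term of $J$ gives $\langle Z,M\rangle=W$. Hence $\frac{d}{d\tau}\|M\|^2=-2W$, the flow exists for all time, and
$$
\|M\|\le\|A\|,\qquad J\le W\le g\|M\|.\tag{3}
$$
Differentiating $J$ in the direction $X_1X_0^+$ gives
$$
\langle Z,X_1X_0^+\rangle=J+\sum_{i=1}^{H-1}\Big\langle\sum_{h=1}^{H-i}X_h^\top X_{h+i},\,X_0^+X_i\Big\rangle\ge J-\sum_{i=1}^{H-1}\sqrt{JT_{i+1}}\,\|X_i\|\ge J-J\sqrt W .
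$$
The left side is at most $g\sqrt J$. Using this when $W\le1/4$, and (3) otherwise, we get for every $M\neq0$
$$
g\ge\min\Big(\frac{\sqrt J}2,\frac1{4\|M\|}\Big).\tag{4}
$$
Thus $J\to0$. By (2), the length traveled once $J\le y$ is at most $2\sqrt y+2\|A\|y$, so the flow converges.

For the discrete method, rescale $\eta$ so that a step is $M\mapsto M-\eta Z$. Fix a small $y$. As $\eta\to0$, the iterates track the flow up to a fixed time at which $J<y$. On the ball $\|M\|\le\|A\|+2$ and for small $\eta$, a step lowers $J$ by at least $\eta g^2$. If $J<y$, then $g\ge\sqrt J/2$ by (4), so the step length $\eta g$ is at most four times the decrease of $\sqrt J$. The remaining iterates therefore stay in the ball and travel at most $4\sqrt y$. Letting $y\to0$ proves Lemma 1. ∎

Call a time *$\epsilon$-good* if $J\ge\epsilon$ and $g\le1/\epsilon$, and *$\epsilon$-bad* otherwise.

**Lemma 2.** *In the setting of Theorem 2, $\ell_H(s)\le8\|A\|e^{-s/2}$ for $s\ge16\|A\|$. In the setting of either theorem, $\sup_H\ell_H(-\infty)<\infty$, and the length traveled at $\epsilon$-bad times tends to zero as $\epsilon\to0$, uniformly in $H$.*

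*Proof.* In the setting of Theorem 2, $\|M\|_{\rm op}\le1+\ell$, so $\|X_h\|^2\le ke^{2h\ell}$. At a level $s>0$, let $n=\min(e^{s/2}/2,\ s/(4\ell))$. The steps $h\le n$ contribute at most $J/2$ to $J$, so $W\ge nJ/2$. By (2) and (3),
$$
d\ell\le\|A\|\big(2e^{-s/2}+4\ell/s\big)|ds|.
$$
For $s\ge16\|A\|$ this gives $d(\ell e^{s/4})\le2\|A\|e^{-s/4}|ds|$. Integrating proves the first claim.

In either setting, the length traveled while $J>y$ thus tends to zero as $y\to\infty$, uniformly in $H$. For stable $A$ this is simply because $J\le k\chi$. Together with the bound after (4), this bounds the total length. The length traveled while $J\le\epsilon^{-1/2}$ and $g>1/\epsilon$ is at most $\sqrt\epsilon/2$ by (2). The length traveled while $J<\epsilon$ is at most $2\sqrt\epsilon+2\|A\|\epsilon$. ∎

### A.2 The Gradient at Long Horizons

Call $(M,Z)$ a *limit pair* if there are horizons $H_j\to\infty$ and matrices $M_j\to M$ whose half-gradients $Z_j$ at horizon $H_j$ converge to $Z$.

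Along such a sequence $W_j=\langle Z_j,M_j\rangle$ is bounded, and $T_n\le W_j/n$. The trajectories $(M_j^hX_0)_{h\le H_j}$, padded with zeros, therefore converge in $\ell^2$ to $(M^hX_0)_{h\ge0}$. For a limit pair, $J$ and $T_n$ denote the infinite sums, which are the limits of the finite ones, and $g=\|Z\|$.

Let $V$ be the span of the columns of all $X_h$. It is invariant under $M$, and the restriction $M_V$ is stable. The matrix $M$ itself need not be stable. Define operators on $V$ by
$$
\Sigma=\sum_{h\ge0}X_hX_h^\top\succ0,\qquad P=\sum_{h\ge0}(M_V^\top)^hM_V^h,\qquad\Theta=\Sigma^{1/2}(P-I)\Sigma^{1/2}.
$$
The eigenvalues $\mu_1\ge\mu_2\ge\dots\ge0$ of $\Theta$ are the squared Hankel singular values of $(X_h)_{h\ge1}$.

**Lemma 3.** *For a limit pair, $Y=Z^\top M$ leaves $V$ invariant and equals $\Sigma(P-I)$ on $V$. The eigenvalues of $Y$ consist of the $\mu_i$ and of further eigenvalues whose squared moduli sum to at most $g^2$.*

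*Proof.* Fix $i$. At a finite horizon,
$$
Z^\top X_i=\sum_{l=1}^HX_{l-1}\sum_{h=0}^{H-l}X_{l+h}^\top M^iX_h .
$$
The inner sum is $O(\sqrt{T_l})$ uniformly along the sequence. The terms with $l>n$ therefore total $O(\sqrt{T_nW})=O(n^{-1/2})$. Each remaining term converges, by $\ell^2$ convergence. In the limit, $Z^\top X_i=\Sigma M_V^\top PX_i$. Hence $Z^\top V\subseteq V$ and $Y|_V=\Sigma(P-I)$, which is similar to $\Theta$.

It remains to treat the quotient $\mathbb R^D/V$. The recursion $\Lambda_l=X_l+M^\top\Lambda_{l+1}$, with $\Lambda_H=X_H$, gives at each finite horizon
$$
MZ^\top-Z^\top M=\sum_{h=0}^HX_hX_h^\top-X_0\Lambda_0^\top .
$$
Since $X_0$ has full column rank, $\Lambda_0$ converges along the sequence. The limiting right side has range in $V$. So the maps $\bar M$ and $\bar Z^\top$ induced on the quotient commute.

Choose $r>1$ such that $M$ has no eigenvalue with modulus in $(1,r]$. Let $\Pi_j\to\Pi$ be the spectral (Riesz) projections of $M_j$ and $M$ for the eigenvalues of modulus above $r$. With $X_l$ and $\Lambda_l$ evaluated at $(M_j,H_j)$,
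$$
\Pi_jZ_j^\top\Pi_j=\sum_l(\Pi_jX_{l-1})(\Pi_j^\top\Lambda_l)^\top .
$$
The first factors tend to zero in $\ell^2$, because $\Pi V=0$. For the second factors, let $N_j$ invert $M_j$ on the range of $\Pi_j$ and vanish on its kernel. Then
$$
\Pi_j^\top\Lambda_{l+1}=N_j^\top(\Pi_j^\top\Lambda_l-X_l).
$$
The $N_j$ converge to a stable matrix, so their powers decay geometrically, uniformly for large $j$. As $\Lambda_0$ is bounded, the second factors are bounded in $\ell^2$. Hence $\Pi Z^\top\Pi=0$.

On the quotient, $\bar\Pi$ commutes with $\bar Z^\top$, so $\bar Z^\top\bar\Pi=0$. Thus $\bar Y$ is the product of the commuting maps $\bar Z^\top$ and $\bar M(I-\bar\Pi)$, and the latter has spectral radius at most one. By simultaneous triangularization, the eigenvalues of $\bar Y$ are dominated in modulus by those of $\bar Z^\top$. The squared moduli of these sum to at most $\|Z\|^2$, by Schur's inequality. ∎

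### A.3 Hankel Singular Values Dominate the Cost

For a limit pair, define
$$
\mathcal N(\rho)=\max\Big\{\sum_ic_i\mu_i:\ 0\le c_i\le1,\ \sum_ic_i^2\le\rho^2\Big\}.
$$
By von Neumann's trace inequality, $\operatorname{tr}(\Theta\Phi)\le\mathcal N(\|\Phi\|)$ whenever $\|\Phi\|_{\rm op}\le1$.

**Lemma 4.** *Every limit pair with $J>0$ satisfies $J\le4\mathcal N(\rho)+g\rho$ for each of the following radii, and hence for the minimum of those that apply.*

- *(a) $\rho=\min(\sqrt k,\sqrt J)$.*
- *(b) $\rho=\big(3k\log(4a^2)/(1+\log_+(J/k))\big)^{1/2}$, if $\mathcal S$ is orthonormal, $a\ge1$ and $\|M\|_{\rm op}\le a$.*
- *(c) $\rho=\theta\|M-A\|+C_\theta\sqrt k\,(k/J)^{1/4}$, if $\mathcal S$ is orthonormal and $A$ is non-expansive. Here $\theta\in(0,1)$ is arbitrary and $C_\theta$ depends only on $\theta$.*

*Proof.* All operators act on $V$. Put
$$
\Xi=\Sigma^{-1/2}X_0,\quad U=\Sigma^{-1/2}M_V\Sigma^{1/2},\quad\Sigma_1=M_V\Sigma M_V^\top=\Sigma-X_0X_0^\top,\quad\Sigma'=U^\top\Sigma U.
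$$
Then $UU^\top+\Xi\Xi^\top=I$ and $\Theta-U^\top\Theta U=\Sigma'$. Also $T_i=\operatorname{tr}\big(\Theta U^{i-1}\Xi\Xi^\top(U^\top)^{i-1}\big)$. Summing over $i\le n$ gives
$$
nT_n\le\operatorname{tr}\big(\Theta(I-U^n(U^\top)^n)\big).
$$
The matrix paired with $\Theta$ lies between $0$ and $I$ and has rank at most $nk$. Therefore
$$
T_n\le\mathcal N\big(\sqrt{k/n}\big).\tag{5}
$$

**Part (a).** The radius $\sqrt k$ is the case $n=1$ of (5). For the radius $\sqrt J$, let $G=X_0^+\Sigma_1\Sigma^{-1/2}$. Since $\Sigma_1\preceq\Sigma$, we have $\|G\|^2\le\operatorname{tr}\Sigma_1=J$. Let $E$ be the spectral projection of $GG^\top$ for the interval $[0,1]$. By Lemma 3,
$$
\langle Z,X_1EX_0^+\rangle=\operatorname{tr}\big(EX_0^+\Sigma(P-I)X_0\big)=\operatorname{tr}\big(E(\Xi^\top+G)\Theta\Xi\big).
$$
As $J=\operatorname{tr}(\Xi^\top\Theta\Xi)$, it follows that
$$
J=\langle Z,X_1EX_0^+\rangle+\operatorname{tr}(\Theta\Phi),\qquad\Phi=\Xi\big((I-E)\Xi^\top-EG\big).
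$$
Here $\|\Phi\|_{\rm op}\le2$ and $\|\Phi\|^2\le\operatorname{rank}(I-E)+\|EG\|^2\le\|G\|^2\le J$. Hence $J\le g\sqrt J+2\mathcal N(\sqrt J)$.

**Part (b).** Let $y=\log_+(J/k)/\log(4a^2)$ and $n=\max(1,\lfloor y\rfloor)$. Since $\|X_h\|^2\le ka^{2h}$, the steps $1\le h<n$ contribute at most $J/2$. So $J\le2T_n$. Now use (5) and
$$
n\ge\frac{1+y}3\ge\frac{1+\log_+(J/k)}{3\log(4a^2)}.
$$

**Part (c).** Put $d=\|M-A\|$, $b=2/\theta$ and $\beta=2(2+b)/\theta$. For an integer $n\ge1$, define
$$
f_y(x)=\frac x{x+y},\qquad f=\frac1\beta\int_n^{ne^\beta}f_y\,\frac{dy}y,\qquad\Phi=f(\Sigma')-Uf(\Sigma')U^\top\preceq I .
$$
We have $\operatorname{tr}(\Theta\Phi)=\operatorname{tr}(\Sigma'f(\Sigma'))$ and $x(1-f(x))\le\min(x,ne^\beta)$. The matrix $\Sigma'$ has the same eigenvalues as $\Sigma_1=\sum_{h\ge1}X_hX_h^\top$. They sum to $J$, and those beyond the first $nk$ sum to at most $T_n$. Hence
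$$
J\le\operatorname{tr}(\Theta\Phi)+n^2ke^\beta+T_n.\tag{6}
$$
We bound $\Phi$ from above in two steps. Both use $(G+E)^{-1}\succeq G^{-1}-G^{-1}EG^{-1}$, which holds whenever $G$ and $G+E$ are positive definite.

*Step 1: $f(\Sigma')-f(\Sigma)$ is dominated by a symmetric matrix of norm at most $\theta d$.* We have $\sigma_i(M_V)\le1+\sigma_i(M-A)$. Split the positive part of $M_V^\top M_V-I$ according to whether $\sigma_i(M-A)\le b$. This gives $M_V^\top M_V\preceq I+E_1+E_2$ with
$$
E_1,E_2\succeq0,\qquad\|E_1\|\le(2+b)d,\qquad\operatorname{rank}E_2\le d^2/b^2 .
$$
Thus $\Sigma'\preceq\Sigma+\Sigma^{1/2}(E_1+E_2)\Sigma^{1/2}$.

The function $f_y(x)=1-y/(x+y)$ is operator monotone. Adding the $E_2$ term changes its value by a matrix between $0$ and $I$ of rank at most $d^2/b^2$, and so of norm at most $d/b$. Adding the $E_1$ term to $\Sigma$ increases it by at most
$$
y(\Sigma+y)^{-1}\Sigma^{1/2}E_1\Sigma^{1/2}(\Sigma+y)^{-1}.
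$$
Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$. The average of this matrix over $y$ is obtained by multiplying entry $(i,j)$ of $E_1$ by
$$
\frac1\beta\int_n^{ne^\beta}\frac{\sqrt{\lambda_i\lambda_j}\,dy}{(\lambda_i+y)(\lambda_j+y)}\le\frac1\beta,
$$
where the bound follows from Cauchy–Schwarz. The total norm is at most $d/b+(2+b)d/\beta=\theta d$.

*Step 2: $f(\Sigma)-Uf(\Sigma')U^\top$ is dominated by a symmetric matrix of norm at most $\sqrt{k/n}$.* The singular value decomposition of $M_V\Sigma^{1/2}$ gives
$$
Uf_y(\Sigma')U^\top=\Sigma^{-1/2}\Sigma_1f_y(\Sigma_1)\Sigma^{-1/2}.
$$
Since $xf_y(x)=x-y+y^2/(x+y)$,
$$
\Sigma f_y(\Sigma)-\Sigma_1f_y(\Sigma_1)\preceq X_0X_0^\top-y^2(\Sigma+y)^{-1}X_0X_0^\top(\Sigma+y)^{-1}.
$$
Conjugate by $\Sigma^{-1/2}$, and write $N=\Xi\Xi^\top$ and $F_y=f_y(\Sigma)$. We obtain
$$
F_y-Uf_y(\Sigma')U^\top\preceq N-(I-F_y)N(I-F_y)\preceq F_yN+NF_y .
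$$
Moreover $\|F_yN\|\le\|F_y\Sigma^{-1/2}\|_{\rm op}\|X_0\|\le\frac12\sqrt{k/y}$. Averaging over $y\ge n$ completes the step.

By Weyl's monotonicity principle, the positive part of $\Phi$ has norm at most $\theta d+\sqrt{k/n}$. Its spectral norm is at most one. From (5) and (6),
$$
J\le n^2ke^\beta+2\mathcal N\big(\theta d+\sqrt{k/n}\big).
$$
If $J\ge2ke^\beta$, take $n=\lfloor(J/(2ke^\beta))^{1/2}\rfloor$. This gives (c) with $C_\theta=2e^{\beta/4}$. Otherwise the radius in (c) is at least $\sqrt k$, and (5) with $n=1$ suffices. ∎

### A.4 A Potential That Limits the Concentration of Gain

We use **Macaev's theorem** (see Gohberg and Krein, 1970, Chapter III). Let $\mathcal L$ map a complex square matrix to its lower triangular part, including the diagonal. For each $1<p<\infty$ there is a constant $C_p$, independent of the dimension, such that $\|\mathcal LX\|_p\le C_p\|X\|_p$ for all $X$.

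Fix $a\ge\max(1,\|A\|_{\rm op})$, and put $t_u=ae^u$ for $u\ge0$. Define
$$
F(r)=\frac12\int_0^\infty u\,(r-t_u)_+^2\,du,\qquad\Psi(M)=\sum_iF(\sigma_i(M)).
$$
Then $\Psi(A)=0$. We can write $\Psi=\int_0^\infty u\,\Psi_u\,du$, where $\Psi_u=\frac12\sum_i(\sigma_i(M)-t_u)_+^2$ is half the squared distance to a spectral norm ball. In particular, $\Psi$ is continuously differentiable.

**Lemma 5.** *There is a universal $C_0\ge1$ with the following property. For every limit pair, the quantity*
$$
\mathcal D=\langle Z,\nabla\Psi(M)\rangle+C_0\,g\sqrt{\Psi(M)}
$$
*is non-negative, and $\mathcal N(\rho)\le ae^mg\rho+16\mathcal D/m^2$ for all $m\ge2$ and $\rho\ge0$.*

*Proof.* Write $\sigma_i=\sigma_i(M)$. By functional calculus, define $\Omega=\max((M^\top M)^{1/2},a)$ and $\psi_u=\min(I,t_u\Omega^{-1})$. Then $\nabla\Psi_u=M(I-\psi_u)$.

*Step 1: triangular coordinates.* Work in a complex orthonormal basis in which $Y=Z^\top M$ is upper triangular, with diagonal $\nu_i$. Factor $\Omega^2=R^*R$, where $R$ is upper triangular with diagonal $r_i>0$. Thus $R$ is a unitary matrix times $\Omega$. The matrix $\tilde Z=YR^{-1}$ is upper triangular, with $\|\tilde Z\|\le g$ and $\tilde Z_{ii}=\nu_i/r_i$. Therefore
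$$
\langle Z,\nabla\Psi_u\rangle=\operatorname{tr}\big(\tilde ZR(I-\psi_u)\big)=\sum_i\nu_i\,(1-t_u/r_i)_++\operatorname{tr}(\tilde ZL_u),\tag{7}
$$
where
$$
L_u=\mathcal L\big(R(I-\psi_u)\big)-\operatorname{diag}\big((r_i-t_u)_+\big).
$$

*Step 2: two bounds on $L_u$.* Put $q_u=t_u\sum_i(\sigma_i-t_u)_+$ and $\tilde q_u=t_u^{2/3}\sum_i(\sigma_i-t_u)_+^{4/3}$. We claim that
$$
\|L_u\|_{4/3}\le Ct_u^{-1/2}\tilde q_u^{3/4},\qquad\|L_u\|_4\le Ct_u^{1/2}q_u^{1/4}.\tag{8}
$$
We drop the subscript $u$ while proving this. The singular values of $R(I-\psi)$ are $(\sigma_i-t)_+$. The diagonal $(r_i)$ is weakly majorized by the singular values $\max(\sigma_i,a)$ of $R$. Together with Macaev's theorem, these facts give the first bound.

For the second bound, factor $\psi=\Gamma O$, with $O$ unitary and $\Gamma$ upper triangular with diagonal $w_i\in(0,1]$. Set
$$
n=-\log\det\psi=\sum_i\log(1/w_i)=\sum_i\log_+(\sigma_i/t)\le q/t^2 .
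$$
Since $\psi$ and $\Gamma$ are contractions, $\|I-\psi\|^2\le n$ and $\|I-\Gamma\|^2\le2\sum_i(1-w_i)\le2n$. From $O-I=(I-\Gamma)O+(\psi-I)$ we get $\|O-I\|\le3\sqrt n$.

Now $R(I-\psi)=R(I-\Gamma)+R\psi(O^*-I)$, and the first term is upper triangular. Hence
$$
L=\mathcal L\big(R\psi(O^*-I)\big)+\operatorname{diag}\big(\min(r_i,t)-r_iw_i\big).
$$
We have $\|R\psi\|_{\rm op}=\|R\Gamma\|_{\rm op}\le t$, so $r_iw_i\le t$. The $i$th entry of the diagonal term thus lies in $[0,t(1-w_i)]$. Both this diagonal matrix and $R\psi(O^*-I)$ have spectral norm at most $2t$ and Euclidean norm at most $3t\sqrt n$. Their Schatten $4$-norms are therefore at most $Ctn^{1/4}$. Macaev's theorem completes the proof of (8).

*Step 3: different scales are almost orthogonal.* Since $q_u=-\partial_u\Psi_u$, integration by parts gives $\int u^2q_u\,du=2\Psi$. The identity $x_+^{4/3}=\frac49\int_0^\infty(x-y)_+\,y^{-2/3}dy$ gives
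$$
\tilde q_u=\frac49\int_0^\infty q_{u+v}\,(e^v-1)^{-2/3}\,dv .
$$
The kernel is integrable, so $\int u^2\tilde q_u\,du\le C\Psi$.

For $u<v$ we have $uv\le u^{1/2}v^{3/2}$ and $|\operatorname{tr}(L_u^*L_v)|\le\|L_u\|_4\|L_v\|_{4/3}$. Applying (8), and then Hölder's inequality for each fixed value of $v-u$,
$$
\Big\|\int_0^\infty uL_u\,du\Big\|^2\le C\iint_{u<v}e^{-(v-u)/2}(u^2q_u)^{1/4}(v^2\tilde q_v)^{3/4}\,du\,dv\le C\Psi .
$$
Let $\varphi(r)=\int_0^\infty u\,(1-t_u/r)_+\,du$. Integrating (7) against $u\,du$ yields
$$
\Big|\langle Z,\nabla\Psi\rangle-\sum_i\nu_i\varphi(r_i)\Big|\le Cg\sqrt\Psi .
$$

*Step 4: signs of the eigenvalues.* By Cauchy–Schwarz, $\varphi(r)^2\le(\log_+(r/a)/r)^2F(r)\le F(r)$. As $F$ is convex and non-decreasing, weak majorization gives $\sum_i\varphi(r_i)^2\le\Psi$.

Let $\mathcal I$ index the diagonal positions occupied by the Hankel eigenvalues $\mu_j$. By Lemma 3, the other positions contribute at most $g\sqrt\Psi$ in modulus. So for a large enough $C_0$,
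$$
\mathcal D\ge\sum_{i\in\mathcal I}\nu_i\varphi(r_i)\ge0 .
$$
If $r_i\ge ae^m$, then $\varphi(r_i)\ge(1-e^{-1})(m-1)^2/2\ge m^2/16$. Such indices in $\mathcal I$ contribute at most $16\mathcal D/m^2$ to $\mathcal N(\rho)$. The remaining ones satisfy $\nu_i\le ae^m|\tilde Z_{ii}|$, and contribute at most $ae^mg\rho$. ∎

### A.5 A Doubling Inequality for the Path Length

Let $\rho=\rho(M,J)$ be the minimum of the radii of Lemma 4 that apply in the setting at hand. It is continuous and positive for $J>0$. Lemmas 4 and 5 show that every limit pair with $J>0$ satisfies
$$
\mathcal D\ge0,\qquad J\le5ae^mg\rho+64\,\mathcal D/m^2\quad\text{for all }m\ge2.\tag{9}
$$
Set $c_0=1/(256C_0^2)$.

**Lemma 6.** *Assume the setting of either theorem. Let $-\infty\le s_0<s_1<\infty$, and let $m(s)\ge2$ be a continuous function with $\int_{s_0}^{s_1}m^{-2}ds\le c_0$. Then, as $H\to\infty$,*
$$
\ell_H(s_0)\le2\,\ell_H(s_1)+10a\int_{s_0}^{s_1}e^{m}\rho\,ds+o(1).
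$$
*The last integral runs over the levels that the flow visits, with $\rho$ evaluated along the flow. If $\|M\|_{\rm op}\le a$ throughout training, it suffices that $\int_{s_0}^{s_1}m^{-2}ds$ be finite.*

*Proof.* *Step 1: passing to finite horizons.* Define $\mathcal D$ at finite horizons by the same formula, and fix $\epsilon>0$. We claim that for all large $H$, (9) holds at every $\epsilon$-good time with $\mathcal D+\epsilon g$ in place of $\mathcal D$.

At such times, (3) confines $M$ to a compact set, and confines $J$, $g$ and $\rho$ to compact subsets of $(0,\infty)$. Suppose there were violations along horizons tending to infinity. A subsequence would converge to a limit pair with $J,g>0$. Violations of the first inequality would give $\mathcal D\le-\epsilon g$ in the limit, contradicting (9). If only the second inequality is violated, the offending values of $m$ are bounded, so we may assume that they converge too. The limit then satisfies $J\ge5ae^mg\rho+64(\mathcal D+\epsilon g)/m^2$, again contradicting (9).

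We can therefore choose $\epsilon=\epsilon_H\to0$ so slowly that the claim holds for all large $H$. Let $\tilde{\mathcal D}$ equal $\mathcal D+\epsilon g$ at good times and $0$ at bad times.

*Step 2: the total drain.* Along the flow, $\dot\Psi=-\langle Z,\nabla\Psi\rangle$, and $\nabla\Psi$ is bounded independently of $H$. By Lemma 2 and $\Psi(A)=0$, there is $\delta=o(1)$ such that, for all $\tau$,
$$
\Psi(M(\tau))+\int_0^\tau\tilde{\mathcal D}\le C_0\int_0^\tau g\sqrt\Psi+\delta .
$$
Taking a supremum shows that $\sqrt\Psi\le C_0\ell+\sqrt\delta$ on $[0,\tau]$, where $\ell$ is the length at time $\tau$. Substituting back,
$$
\int_0^\tau\tilde{\mathcal D}\le\big(C_0\ell+\sqrt\delta\big)^2.\tag{10}
$$
If $\|M\|_{\rm op}\le a$ throughout, then $\Psi\equiv0$ and the right side can be replaced by $\delta$.

*Step 3: the length between levels $s_1$ and $s_0$.* Bad times contribute $o(1)$, by Lemma 2. Good times with $J\le10ae^mg\rho$ contribute at most $5a\int e^m\rho\,ds$, by (2). At the remaining times, $m^2J\le128\tilde{\mathcal D}$. Over these times, Cauchy–Schwarz and $g^2d\tau/J=|ds|/2$ give
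$$
\int g\,d\tau\le\Big(\int m^2J\,d\tau\Big)^{1/2}\Big(\int\frac{g^2}{m^2J}\,d\tau\Big)^{1/2}\le8\Big(\int\tilde{\mathcal D}\,d\tau\Big)^{1/2}\Big(\int_{s_0}^{s_1}\frac{ds}{m^2}\Big)^{1/2}.
$$
By (10), this is at most $\ell_H(s_0)/2+o(1)$. When $\Psi\equiv0$, it is $o(1)$ as long as the last integral is finite. Adding the three contributions to $\ell_H(s_1)$ and rearranging proves the lemma. ∎

### A.6 Proofs of Theorems 1 and 2

Write $\bar\ell(s)=\limsup_{H\to\infty}\ell_H(s)$, which is finite by Lemma 2. It suffices to bound $\bar\ell(-\infty)$.

**Negative levels.** For $s\le0$, radius (a) gives $\rho\le\sqrt k\,e^{s/2}$. Apply Lemma 6 on $(-\infty,0]$ with $m(s)=4/c_0-s/4$, for which $\int m^{-2}ds=c_0$. This gives
$$
\bar\ell(-\infty)\le2\bar\ell(0)+Ca\sqrt k .\tag{11}
$$

**Proof of Theorem 1.** Let $s_*=\log(2+\chi)$. The flow starts below this level, so $\bar\ell(s_*)=0$. Take $m=2+s_*^{1/3}$, and divide $[0,s_*]$ into
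$$
N=\lceil s_*/(c_0m^2)\rceil\le1+s_*^{1/3}/c_0
$$
equal intervals. Applying Lemma 6 to each, with $\rho\le\sqrt k$, gives
$$
\bar\ell(0)\le2^N\cdot10ae^ms_*\sqrt k\le Ca\sqrt k\exp\big(Cs_*^{1/3}\big).
$$
Together with (11), this proves the first bound.

For the second bound, apply the last part of Lemma 6 once, on $(-\infty,s_*]$, with $m(s)=2+(-s)_+/4$. Use radius (a) for $s\le0$ and radius (b) for $s\ge0$. Then
$$
\bar\ell(-\infty)\le Ca\sqrt k+Ca\sqrt{k\log(4a^2)}\int_0^{s_*}\frac{ds}{\sqrt{1+s}}\le Ca\sqrt{k\log(2a)\,s_*}\,.\qquad∎
$$

**Proof of Theorem 2.** Take $a=1$, $m=\sqrt{8/c_0}$ and $\theta=e^{-m}/160$. For an integer $j\ge0$, on the levels $[8j,8j+8]$ radius (c) gives
$$
\rho\le\theta\,\ell_H(8j)+C_\theta\sqrt k\,e^{-2j}.
$$
In Lemma 6 the first of these terms contributes at most $\ell_H(8j)/2$. Absorbing it into the left side,
$$
\bar\ell(8j)\le4\,\bar\ell(8j+8)+C\sqrt k\,e^{-2j}.
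$$
Since $4<e^2$, iteration gives $\bar\ell(0)\le4^N\bar\ell(8N)+C\sqrt k$ for every $N$. For large $N$, Lemma 2 bounds the first term by $8\|A\|\,4^Ne^{-4N}$, which tends to zero. Now (11) proves the main bound.

If $A$ is orthogonal, then $\|K_{\text{no-ext}}\|^2=k$ and $\|AP_\perp\|^2=D-k$. The remaining claims follow from (1) and the minimality of $\|K_{\text{no-ext}}\|$. ∎

**Remark 1.** A stable $M$ and the half-gradient of the infinite-horizon cost at $M$ form a limit pair, by taking $M_j=M$. So (9) holds exactly along the infinite-horizon flow started at a stable $A$, and Lemma 6 needs no error term. The upper bounds on $\|K_{\rm pg}\|^2$ in both theorems then hold for $\|K(\tau)\|^2$ as long as that flow exists in the stable set. A discount factor $\gamma$ is covered by replacing $A$ and $K$ with $\sqrt\gamma A$ and $\sqrt\gamma K$.

### A.7 Proofs of Propositions 1 and 2

In both settings, the formula for $Z$ shows that $M$ remains a weighted shift with the same pattern as $A$. Let $u_i$ be the squared weight of the $i$th edge. Let $p_h$ be the squared norm of the state at step $h$ of one trajectory.

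**Proof of Proposition 1.** Let $n_i(h)$ count the uses of edge $i$ in the first $h$ steps. Then
$$
p_h=\prod_iu_i^{n_i(h)},\qquad\dot u_i=-2\sum_hn_i(h)p_h .
$$
In particular $u_i\le1$. Since $\sum_in_i(h)n_i(h')\ge\min(h,h')$, we get $\dot p_h\le-2p_h\sum_{h'}\min(h,h')p_{h'}$. Therefore
$$
\dot W\le-\sum_{h,h'}(h+h')\min(h,h')\,p_hp_{h'}\le-W^2 .
$$
As $W(0)\le H^2$, this gives $W(\tau)\le(\tau+H^{-2})^{-1}$.

Also $\dot u_1\le-2u_1$, and $u_1$ is a factor of every $p_h$, so $\dot W\le-2W$. Using the first bound up to time one and the second afterwards,
$$
D-\|M(\infty)\|^2=2\int_0^\infty W\,d\tau\le2\log(1+H^2)+1 .
$$
Since $M(\infty)e_1=0$, we have $\mathcal R=\|M(\infty)\|^2/(D-1)$, and the claim follows. ∎

**Proof of Proposition 2.** The chains evolve identically, so consider one, and put $T_i=\sum_{h=i}^np_h$. Then $\dot u_i=-2T_i$, so $u_1\le\dots\le u_n\le\alpha^2$ at all times.

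From $p_{h+1}\ge u_1p_h$ for $h<n$ we get $T_1-T_n\le T_1/\max(1,u_1)$. Hence
$$
\frac d{d\tau}(u_n-u_1)\le\frac{-\dot u_1}{\max(1,u_1)} .
$$
By Lemma 1, $u_1$ decreases from $\alpha^2$ to $0$. Integrating gives $u_i(\infty)\le1+2\log\alpha$ for all $i$, which is the bound on $\mathcal R$.

For $\alpha=2$, each of the $kn$ weights moves by at least $2-\sqrt{1+2\log2}>5^{-1/2}$. Also $2+\chi=2+\sum_{h=1}^n4^h\le6^n$. Thus $\|K_{\rm pg}\|^2\ge kn/5\ge\frac19k\log(2+\chi)$. ∎
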